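# Lower Bounds for Recognizing Voronoi Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A k-clustering of n points is a Voronoi partition if there are k generators, one per cluster, such that every point is nearest to the generator of its own cluster. A clustering of minimum sum-of-squared error has this form, and the classical exact algorithms for fixed k and fixed dimension d search the Voronoi partitions. We ask how hard it is to recognize a single Voronoi partition and to write down its generators.

For every fixed d ≥ 2, and whether or not ties are allowed, we prove the following.

- For infinitely many k, there is a Voronoi partition of O(k) points, with integer coordinates of magnitude O(k), whose rational generators require $2^{\Omega(k)}$ bits. This bound is unconditional.
- When k is part of the input, recognizing Voronoi partitions is complete for the existential theory of the reals, and hence NP-hard. This holds even for clusters of bounded size and polynomially bounded integer coordinates.
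- With coordinates given in binary, recognition is W[1]-hard in the parameter k. Thus it has no $f(k)\cdot\mathrm{poly}$-time algorithm unless FPT = W[1].

## 1 Introduction

In color quantization, each color of an image is replaced by the nearest of k representatives. The clusterings that can arise in this way are the Voronoi partitions. Hasegawa, Imai, Inaba, Katoh and Nakano [12] based their exact algorithms for variance-based clustering on two facts: an optimum clustering is a Voronoi partition, and there are only $O(n^{dk})$ such partitions. Their general enumeration takes $O(n^{dk^2})$ time. For three clusters in the plane they gave a direct construction, using lines drawn through the input points. Inaba, Katoh and Imai [13] later obtained $O(n^{dk+1})$ time from an arrangement of algebraic surfaces in the space of generators.

One may hope to simplify this approach for general k. For instance, one could generate clusterings combinatorially and discard those which are not Voronoi partitions, or take the generators from a grid of moderate precision. We show that both ideas meet an obstacle already in the plane.

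We now define the problem. Let $S_1,\dots,S_k$ be a partition of a set of n points of $\mathbb Z^d$ into nonempty clusters. It is a *weak Voronoi partition* if there are distinct points $q_1,\dots,q_k\in\mathbb R^d$ with

$$|p-q_i|\le |p-q_j|\qquad(p\in S_i,\ j\ne i).$$

It is a *strict Voronoi partition* if all these inequalities can be made strict. Our reductions map yes-instances to strict Voronoi partitions, and no-instances to clusterings which are not even weak ones. The treatment of ties is therefore immaterial.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP, and it clearly contains both recognition problems.

Several related problems are easy. If the whole subdivision of space is given, the generators of adjacent cells are mirror images in a known hyperplane, and recognition is a linear problem [5, 11]. If additive weights on the generators are allowed, so that the cells form a power diagram, recognition from a finite clustering is a linear program [8]. Our problem is also a linear program for d = 1, since the clusters determine the order of the generators. For fixed k and d it is solvable in polynomial time by real algebraic methods [6].

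The closest hardness results that we know concern other settings. Adiprasito, Padrol and Theran [4] proved universality for realizations of Delaunay triangulations, with unbounded dimension. Bonnet, Cabello, Mohar and Pérez-Rosés [7] proved hardness of an inverse Voronoi problem in graphs, where the generators are vertices. We know of no earlier lower bound for the present problem.

Our proofs build an analog circuit out of generators. The only constraints available are inequalities between two distances. Consequently our gates are monotone and nonlinear, and we have neither exact copying nor exact addition. The main step shows that planar networks of such gates can nevertheless reproduce any quadratic polynomial without constant term, up to an error of third order.

Several ingredients are borrowed. Repeated squaring was used for order types by Goodman, Pollack and Sturmfels [10]. Confining objects near prescribed positions, and computing with Taylor polynomials at a tiny scale, follow Abrahamsen, Miltzow and Seiferth [3] and Miltzow and Schmiermann [16]; those frameworks have exact addition. The composition of reflections in Lemma 2.3 comes from Ash and Bolker [5]. Lemma 2.1 is modeled on stresses in tensegrity frameworks [9]. Cutting a curve into short pieces by many linear constraints, as in Section 2.4, was used by Knauer, König and Werner [15].

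## 2 Recognition of Voronoi partitions

We begin with some notation. Until Section 2.5 we work in the plane. We use rational coordinates and clear denominators at the end.

Each cluster $S_i$ has a *site* $z_i$, near which its generator is meant to lie. Write $q_i=z_i+\delta_i$ and

$$a_i(p)=|p-q_i|^2-|p-z_i|^2=|\delta_i|^2-2(p-z_i)\cdot\delta_i. \tag{1}$$

A *port* between $z_i$ and $z_j$ is a point p of $S_i$ or $S_j$ which is equidistant from these two sites and strictly farther from all others. Sites sharing a port are *linked*.

Most ports are directed from a sender i to a receiver j. The *sign* of such a port is $\varepsilon=1$ if $p\in S_i$, and $\varepsilon=-1$ if $p\in S_j$. We call $-\varepsilon a_i(p)$ the value *sent* and $-\varepsilon a_j(p)$ the value *received*. The inequality that p imposes on $q_i$ and $q_j$ is then

$$\text{value received}\ \le\ \text{value sent}. \tag{2}$$

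At either end, the value equals $2\varepsilon u\cdot\delta-\varepsilon|\delta|^2$, where $u=p-z$ is the *vector* of the port at that end.

A *gate* is a site with two incoming ports whose signed vectors $\varepsilon_1u_1,\varepsilon_2u_2$ are independent, such that the signed vector of each outgoing port is a combination of these with strictly positive coefficients. By the inverse function theorem, the displacement δ of a gate is, near 0, an analytic function of the two values received, with rational Taylor coefficients. Each value sent is increasing in both values received.

### 2.1 Monotone networks of generators

We first need a way to produce the constant zero. An *anchor* consists of the four sites

$$z_0=(0,0),\quad z_1=(-2,4),\quad z_2=(-4,0),\quad z_3=(-2,-4)$$

and eight undirected ports. Four of them are listed below. The others are their mirror images in the horizontal axis, with index 1 replaced by 3 and the same weights.

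| port p | function $D_p$ | weight |
|---|---|---|
| (−1, 2) | $a_0(p)-a_1(p)$ | 14 |
| (1, 3) | $a_0(p)-a_1(p)$ | −8 |
| (−3, 2) | $a_1(p)-a_2(p)$ | 10 |
| (−2, 1) | $a_0(p)-a_2(p)$ | −5 |

The whole figure is then shrunk by a factor of 100 about $z_0$.

**Lemma 2.1** *There is a neighborhood U of (1,0) with the following property. For either choice of the sign ±, the eight ports can be assigned to clusters so that:*

*(a) all sufficiently small displacements satisfying the port inequalities have $\pm a_0(z_0+u)\ge0$ for every $u\in U$;*

*(b) the port inequalities hold strictly for some arbitrarily small displacements.*

**Proof.** Shrinking multiplies the linear parts of all $D_p$ by the same factor, so we compute them before shrinking. Let $R_{ij}$ be the linear part of the reflection in the bisector of $z_i$ and $z_j$.

Suppose that all eight linear parts vanish. The two ports between $z_0$ and $z_i$ give $\delta_i=R_{0i}\delta_0$ for i = 1, 2, 3. The remaining two ports then give $(3,4)\cdot\delta_0=(3,-4)\cdot\delta_0=0$. Hence all displacements vanish. The eight functions $D_p$ are therefore local coordinates at $0\in\mathbb R^8$.

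By (1), the weighted sum of the $D_p$ has linear part $(48,0)\cdot\delta_0$. This is a nonzero multiple of the linear part of $a_0(z_0+(1,0))$. So, in the coordinates $D_p$, all eight partial derivatives of $a_0(z_0+u)$ are nonzero at 0 when u = (1,0). They keep their signs on a small cube, uniformly for u near (1,0).

Assigning p to one of its two clusters imposes $D_p\ge0$ or $D_p\le0$, as we wish. We choose the orthant in which $\pm a_0(z_0+u)$ increases away from 0. This gives (a), and the interior of the orthant gives (b). □

From now on, all sites except $z_1,z_2,z_3$ of each anchor lie in the lattice $2\mathbb Z^2$. A port between lattice neighbors lies on their bisector, at most 1/2 from their midpoint. Its distance is below 1.2 from these two sites and above 1.8 from all other lattice points.

An anchor is linked to just one lattice neighbor, and is rotated so that its direction (1,0) faces that neighbor. The port between them is taken with vector in U, so that $z_0$ is the nearest of the four sites. Thus all our ports satisfy the definition. By Lemma 2.1, an anchor can be made to send only values ≤ 0, through a port of either sign.

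A *segment* is a row of an even number L of lattice sites. Each receives from its predecessor and from an anchor of its own, and sends to its successor. For an eastward segment, the three vectors at a site are

$$u_1=(-1,s_1),\qquad u_0=(r,\chi),\qquad u_2=(1,s_2).$$

Here r is a small rational, and $\chi=\pm1$ tells on which side the anchor lies. Ports between sites of the segment have offset 1/2. The entering port has a prescribed small rational offset, and the leaving port has offset 0. The first site has $(r,\chi)=(0,1)$, and the last has $(r,\chi)=(0,-1)$. Northward segments are obtained by rotation.

In every case $u_2$ is a combination of $u_1$ and $u_0$, with a negative first coefficient and a nonzero second coefficient. So each site becomes a gate if the signs alternate along the segment and the sign of its anchor port is chosen suitably. The entering and leaving ports then have the same sign.

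The *transfer function* of a segment gives the last value sent in terms of the first value received, when the anchors send 0 and (2) holds with equality throughout.

**Lemma 2.2** *Let α > 0 and λ be rational. For either entering sign and all sufficiently large even L, there is a segment with transfer function $\alpha\sigma+\lambda\sigma^2+O(\sigma^3)$.*

**Proof.** Consider a site with $s_1=s_2=1/2$. Let a and a′ be the values of (1) at its ports $u_1$ and $u_2$, and set the value at $u_0$ to zero. For χ = 1 we obtain

$$a=\tfrac12|\delta|^2+(2+r)\delta_x,\qquad a'=\tfrac12|\delta|^2-(2-r)\delta_x.$$

Hence $a\mapsto a'$ has slope $-(2-r)/(2+r)$, and for r = 0 it is $a'=-a+a^2/4+O(a^3)$. For χ = −1 and r = 0, the same calculation gives $a'=-a+3a^2/4+O(a^3)$. By mirror symmetry, replacing r by −r inverts the map.

Modulo $a^3$, the maps given by even rows of such sites therefore form a group G. Every rational slope near 1 occurs in G. Taking products, every positive rational slope occurs.

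The two maps with r = 0 compose to $a+a^2/2$. Conjugating by an element of slope β gives $a+\beta a^2/2$, and inverting changes the sign of the quadratic term. So G contains every $\alpha a+\lambda a^2$ with rational α > 0 and λ.

The first and last sites of the segment have slope −1 and rational Taylor coefficients, so they can be compensated by the choice of the row between them. The same holds for the substitution $\sigma=-\varepsilon a$. Finally, two equal sites with r = 0 give the identity, which lets us increase L by two. □

We call (α, λ) the *label* of the segment. A *network* is laid out on a square grid whose adjacent nodes have L lattice points between them. Some grid edges carry segments, directed east or north. The anchors of different segments do not collide: around a node, leaving segments have their nearest anchor on the left and entering segments have it on the right.

The node (i, j) belongs to *layer* i + j. Segments leaving even layers have sign +1, and the others have sign −1. Fix a small rational θ > 0. We use three kinds of nodes.

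**Junctions.** A junction receives values $\sigma_W,\sigma_S$ through ports with vectors (−1,0) and (0,−1). It sends $\sigma_E,\sigma_N$ through ports of the opposite sign with vectors (1,θ) and (θ,1). It is a gate, and to first order

$$\sigma_E=\sigma_W+\theta\sigma_S,\qquad \sigma_N=\sigma_S+\theta\sigma_W. \tag{3}$$

A missing incoming segment is replaced by an anchor at the adjacent lattice point. Outgoing ports may be omitted.

**Sources.** A source lies in layer 0. It sends $\sigma_E,\sigma_N$ through ports of sign +1 with vectors (1,0) and (0,1). It receives $\sigma_0$ from an anchor on its west, through a port of sign −1 with vector (−1,−θ). We call $y=\sigma_E$ its *variable*. The pair $(\sigma_0,y)$ determines δ near 0, and $\sigma_N=(\sigma_0-y)/\theta$ to first order. In particular, $\sigma_N$ is increasing in $\sigma_0$.

**Tests.** A test is a junction z in an even layer, with no outgoing segments and with an anchor at $z_0=z+(2,0)$. Its cluster contains the points $p=z+(1+e,\theta+s)$ for a finite list of short vectors (e, s). These also count as ports, although they may lie slightly off the bisector. The anchor is set so that $a_0(p)\le0$ for all of them. The inequality at p then implies that

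$$V_{e,s}:=|p-z_0|^2-|p-z-\delta|^2=\sigma_E-4e+2(e,s)\cdot\delta \tag{4}$$

is nonnegative. Both coordinates of p − z are positive, so $V_{e,s}$ is increasing in $\sigma_W$ and $\sigma_S$.

Section 2.2 fixes θ and a finite set of labels, and hence L, once and for all. Apart from the short vectors (e, s), there are then finitely many local configurations. The constants below depend only on these.

We next confine the generators to the neighborhoods of their sites.

**Lemma 2.3** *For every η > 0, there are η′ > 0 and a choice of O(1) additional points for each cluster such that:*

*(a) all generators of the resulting clustering, as a weak Voronoi partition, satisfy $|\delta_i|\le\eta$;*

*(b) if all $|\delta_i|\le\eta'$ and all port inequalities are strict, the $q_i$ generate it as a strict Voronoi partition.*

**Proof.** For each linked pair i, j, fix two distinct rational points v, v′ on their bisector, away from the ports, at which $z_i$ and $z_j$ are the only nearest sites. Let τ > 0 be a small rational. Put $v+\tau(z_i-z_j)$ into $S_i$ and $v-\tau(z_i-z_j)$ into $S_j$, and do the same for v′. Part (b) follows by continuity.

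For (a), the bisector of the distinct points $q_i,q_j$ must pass within O(τ) of both v and v′. Reflection in it maps $q_i$ to $q_j$. Hence

$$\delta_j=R_{ij}\delta_i+O\bigl(\tau(1+|\delta_i|)\bigr). \tag{5}$$

Apply (5) around the triangle $z_0z_1z_2$ of an anchor. The composition of the reflections in its three bisectors reverses orientation and fixes both $z_0$ and the circumcenter. It is therefore the reflection in the line through these two points, whose normal is (3,4). This gives $(3,4)\cdot\delta_0=O(\tau(1+|\delta_0|))$.

The triangle $z_0z_3z_2$ gives the same bound for $(3,-4)\cdot\delta_0$. For small τ it follows that $|\delta_0|=O(\tau)$. Every site is within two links of the site $z_0$ of some anchor, so (5) gives $|\delta_i|=O(\tau)$ for all i. □

Given the source variables, define the *ideal values* in a network by letting every anchor send 0 and imposing equality in (2). Fix $\rho_0>0$ so that all the functions describing gates, sources and tests are defined, and monotone as stated, on $[-\rho_0,\rho_0]^2$. Take η small enough that Lemma 2.1(a) applies, and that $|\delta|\le\eta$ keeps every site within this range. Then add the points of Lemma 2.3.

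**Lemma 2.4** *(a) Suppose that displacements of length at most η satisfy all port inequalities, and let y be the resulting source variables. If all ideal values upstream of a test lie in $[-\rho_0,\rho_0]$, then every ideal $V_{e,s}$ of that test is nonnegative.*

*(b) There is a constant $\rho_1\in(0,\rho_0)$ with the following property. If, for some y, all ideal values lie in $[-\rho_1,\rho_1]$ and every ideal $V_{e,s}$ is positive, then the clustering is a strict Voronoi partition.*

**Proof.** (a) We claim that every actual value is at most its ideal value. This holds for the values sent by anchors and for the source variables. It passes through a port by (2), and through a gate or source by monotonicity. Hence the ideal $V_{e,s}$ is at least the actual one, which is nonnegative.

(b) Let ζ > 0. Give each anchor displacements of length at most ζ as in Lemma 2.1(b). Visit the other sites in the order of the flow. Choose each displacement so that every value received is the value sent minus ζ, and so that the sources have variables y.

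As ζ → 0, the displacements tend to the ideal ones, which are shorter than η′ if $\rho_1$ is small. At a port of a test, the slack of the inequality is $V_{e,s}+a_0(p)$, which tends to a positive number. For small ζ, all port inequalities are therefore strict, and Lemma 2.3(b) applies. □

### 2.2 Simulation of quadratic polynomials

In this subsection all values are ideal. The segments between two consecutive layers are ordered from northwest to southeast, and we call them *rails*. With suitable labels, junctions provide the following operations on consecutive rails.

- A rail can be dropped, or multiplied by a positive rational.
- A junction with one input passes it on in either direction, or copies it. By Lemma 2.2, the error can be made of third order.
- Two rails can be added, to first order, by scaling one of them by 1/θ and using (3).
- Two rails (f, g) can be replaced, to first order, by (g + θf, f + θg).

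Passing lets us spread rails apart or bring them together. So a sequence of these operations can be laid out in size polynomial in its length and its initial width.

We represent a number x by a *pair* of rails (−x, x). By the choice of the labels leaving it, a source produces the pair (−y, y) up to $O(y^3)$.

**Lemma 2.5** *Let $P_1,\dots,P_M$ be rational polynomials of degree at most two in $x_1,\dots,x_r$, without constant terms. For every sufficiently small rational θ, there is a piece of network which turns the pairs for $x_1,\dots,x_r$ into consecutive rails carrying $P_j(x)+O(|x|^3)$, j = 1, …, M.*

**Proof.** We first show that any list $\ell_1,\dots,\ell_J$ of rational linear forms can be produced to first order. Make J copies of each of the 2r rails. Fix a sequence of adjacent transpositions which sorts them into J groups, each consisting of $\pm x_1,\dots,\pm x_r$. Perform the fourth operation above in place of each transposition.

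The linear parts in each group are then within O(θ) of $\pm x_1,\dots,\pm x_r$. For small θ they still positively span the space of linear forms. Thus $\ell_j$ is a combination of the forms in group j with positive rational coefficients, and we obtain it by scaling and adding.

Now, for each j, produce a group of consecutive rails whose linear parts are the linear part of $P_j$ and the forms $\pm(x_a+x_b)$ for $a\le b$. Add up the rails of this group. The result agrees with $P_j$ to first order, and its quadratic part is some rational form.

Before the additions, pass the rail $x_a+x_b$ of this group through a label $(1,\lambda_{ab})$. Modulo terms of third order, this adds $\lambda_{ab}(x_a+x_b)^2$ to output j. It affects no other output. These squares form a basis of the quadratic forms, so the $\lambda_{ab}$ can be chosen to give $P_j$. □

We call such a piece a *block*, and always start it in an even layer. We use only a fixed finite collection of blocks: one that copies a pair, one that exchanges two pairs, one that adds two pairs, and those for the finitely many shapes of polynomials occurring below. One value of θ and finitely many labels serve for all of them.

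To *test a rail f with offset e*, we feed it into a test from the west, with an anchor on the south and the single vector (e, 0). After adjusting the incoming label, (4) gives

$$V=f-4e+O(|f|^3+|e||f|). \tag{6}$$

The offset is zero unless stated otherwise.

Taylor polynomials of degree two compose, so blocks may be combined freely. We need one estimate for the accumulated error. Each gate function vanishes at 0 and has bounded derivatives up to order three. By the chain rule, a network with D layers therefore has a number $K=2^{O(D)}$, $K\ge1$, with the following property. Suppose that the source variables upstream of a value have magnitude at most ρ, where $K\rho\le\rho_1$. Then all values upstream of it are at most Kρ in magnitude, and

$$|\,\text{value}-\text{its Taylor polynomial of degree two}\,|\le K\rho^3. \tag{7}$$

At bounded depth, K is a constant. We choose η small compared with such constants, so that Lemma 2.4(a) always applies to the tests of bounded depth used below.

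### 2.3 Precision of generators and the case of general k

A *chain of length m* consists of consecutive sources $y_0,\dots,y_m$, placed at a constant spacing. The pair of each source is copied, with one copy for each side. For every i < m, the adjacent copies of $y_i$ and $y_{i+1}$ enter a block, and we test

$$5y_i^2-y_{i+1}\qquad\text{and}\qquad 5y_i^2+y_{i+1}.$$

In a *positive chain* we also test $y_{i+1}-y_i^2$, and we test $y_0$ with a small constant rational offset κ > 0. All these tests have bounded depth, and each depends only on the variables named in it. The spare copy of $y_m$ is the output of the chain.

Put $t_0=8\kappa$ and $t_{i+1}=2t_i^2$.

**Lemma 2.6** *If η and then κ are sufficiently small, the following hold.*

*(a) For displacements of length at most η satisfying all port inequalities, $|y_m|\le2^{-2^m}$. In a positive chain, moreover, $y_m>0$.*

*(b) Let $y_i=t_i$ for all i. Then the tests of the chain have positive ideal values, and all ideal values in the chain lie in $[-\rho_1,\rho_1]$. In an ordinary chain, this remains true for any $y_m$ with $|y_m|\le2t_m$.*

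**Proof.** (a) All $y_i$ are O(η). By Lemma 2.4(a),

$$|y_{i+1}|\le5y_i^2+O(|y_i|^3+|y_{i+1}|^3),$$

so $|y_{i+1}|\le6y_i^2$. Since $6|y_0|\le1/2$, induction gives $6|y_i|\le2^{-2^i}$.

In a positive chain, (6) gives $y_0>0$. The additional tests give $y_{i+1}\ge y_i^2-O(|y_i|^3)$, which is positive when $y_i>0$.

(b) Every polynomial tested at step i is at least $t_i^2$, and the error is $O(t_i^3)$. The test of $y_0$ has value $4\kappa+O(\kappa^2)$. All ideal values are O(κ). □

This already gives the bound on precision.

**Theorem 2.1** *For infinitely many k, there is a strict Voronoi partition of O(k) points in the plane into k clusters, with integer coordinates of magnitude O(k), which has the following property. Every set of rational generators for it, even with ties allowed, has a coordinate whose denominator has $2^{\Omega(k)}$ bits.*

**Proof.** Take a single positive chain of length m and drop its output. It has k = Θ(m) sites and O(m) points. Multiplication by a constant integer Λ makes all coordinates integers of magnitude O(m). By Lemmas 2.6(b) and 2.4(b), the clustering is a strict Voronoi partition.

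By Lemmas 2.3(a) and 2.6(a), any generators have $0<y_m\le2^{-2^m}$. Here $y_m=2\delta_x-|\delta|^2$ for the last source. If both coordinates of its generator have denominators at most B, then $y_m\ge\Lambda^{-2}B^{-4}$. Hence $\log_2B\ge2^{m-2}-O(1)$. □

The exponent has the right order. A nonempty set in $\mathbb R^v$ defined by strict quadratic inequalities with b-bit integer coefficients contains a rational point of $b\,2^{O(v)}$ bits [6], and here v = 2k.

We turn to hardness, for which we use two published results. First, it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms x = 1, x + y = z and xy = 1 has a solution in $[1/2,2]^v$. This problem is called ETR-INV [2]. Second, if an integer polynomial of degree at most four has coefficients bounded by H, then its minimum over $[1/2,2]^v$ is either zero or at least $(H+v)^{-2^{O(v)}}$ in absolute value [14].

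**Lemma 2.7** *From an instance of ETR-INV, one can compute in polynomial time a polynomially bounded integer N and polynomials $f_1,\dots,f_M$ of degree at most two, taken from a fixed finite list up to the names of the variables, such that the following hold with $\xi=32^{-2^N}$.*

*(a) If the instance is solvable, some x with all $|x_j|\le2$ has $f_i(x)\ge2\xi$ for all i.*

*(b) If some real x has $f_i(x)\ge-\xi$ for all i, the instance is solvable.*

*(c) The list contains $9-x_j^2$ for every variable $x_j$.*

**Proof.** Write the equations and the range conditions as inequalities g ≥ 0, using two for each equation.

Suppose that all $g\ge-\gamma$ at some point, where γ ≤ 1. The nearest point of the box then violates each equation by at most 6γ. Apply the bound of [14] to the sum of the squared violations. It yields an N, linear in the size of the instance, such that the existence of such a point for $\gamma=2^{-2^N}$ implies solvability.

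Add variables $r_0,\dots,r_N$, and take the polynomials

$$g+r_N,\qquad r_i,\qquad \tfrac18-r_0,\qquad r_i^2-r_{i+1},$$

together with those in (c). For (a), extend a solution by $r_i=2\cdot32^{-2^i}$.

For (b), let $b_i=\frac12\,2^{-2^i}$. Then $b_{i+1}=2b_i^2$ and $\xi\le b_N^2$, so induction gives $|r_i|\le b_i$. Hence $g\ge-\xi-b_N\ge-2^{-2^N}$ for every g. □

**Theorem 2.2** *Recognizing weak Voronoi partitions in the plane, and recognizing strict ones, are both $\exists\mathbb R$-complete. This holds even if every cluster has O(1) points and all coordinates are integers bounded by a polynomial in n.*

**Proof.** Take the polynomials of Lemma 2.7, and form the homogeneous quadratics $Q_i(X,t)=t^2f_i(X/t)$. Build an ordinary chain of length m with output $X_j$ for each variable, and a positive chain of length m with output t. For each i, copy the pairs occurring in $Q_i$, bring the copies together by exchanges, compute $Q_i$ by a block, and test it.

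The size of the network is polynomial in m and the size of the instance. Hence so is log K, for the K in (7). We can therefore choose a polynomially bounded m such that $T=2^{-2^m}$ satisfies

$$64KT\le\min(\xi,\rho_1).$$

The only source variables upstream of the test of $Q_i$ are t and the $X_j$. If $\rho=\max(t,\max_j|X_j|)\le2T$, the ideal value of this test differs from $Q_i(X,t)$ by at most $K\rho^3$.

Suppose that the instance is solvable. Take x from Lemma 2.7(a), and put $t=t_m\le T$ and X = tx. Fill in the chains by Lemma 2.6(b). The test of $Q_i$ has value at least $2\xi t^2-8Kt^3>0$. By Lemma 2.4(b), the clustering is a strict Voronoi partition.

Conversely, suppose that it is a weak Voronoi partition. Lemmas 2.3(a) and 2.6(a) give t > 0 and ρ ≤ T. Lemma 2.4(a) then gives

$$Q_i(X,t)\ge-K\rho^3\qquad\text{for all } i.$$

In particular, $9t^2\ge X_j^2-\rho^2/64$ for every j, which implies ρ ≤ 4t. Hence $f_i(X/t)\ge-64Kt\ge-\xi$ for all i. The instance is solvable by Lemma 2.7(b).

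Every cluster has O(1) points, and all coordinates have a common constant denominator. This gives the last assertion. □

### 2.4 The case of small k

For fixed k, recognition takes polynomial time. We show that, unless FPT = W[1], the degree of this polynomial cannot be bounded in a uniform algorithm. The point is that one test can contain many ports.

Let X be a source variable. By Lemma 2.5, we can feed a test at bounded depth with

$$\sigma_S=X+O(X^3),\qquad \sigma_W=-\theta X+\lambda X^2+O(X^3).$$

By (3), the constant λ can be chosen so that $\sigma_E=X^2+O(X^3)$. At a test, $\sigma_S=2\delta_y+|\delta|^2$. Thus (4) becomes

$$V_{e,s}=X^2+sX-4e+O(|X|^3+|s|X^2+|e||X|). \tag{8}$$

A constant number of sites can therefore impose any number of monic quadratic inequalities, with small lower coefficients, on X.

**Theorem 2.3** *For integer points in the plane given in binary, recognizing weak Voronoi partitions, and recognizing strict ones, are both W[1]-hard with respect to k.*

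**Proof.** We reduce from the following problem, with parameter m. Given nonempty sets $A_1,\dots,A_m$ of integers, decide whether one element can be chosen from each so that the sum is zero.

This problem is W[1]-hard by a standard reduction from multicolored clique (see [1]). That reduction uses a set for each color, a set for each pair of colors, and a digit in a large base for each ordered pair of colors. A vertex u of color i puts u in every digit (i, j). An edge uv with colors i, j puts −u in digit (i, j) and −v in digit (j, i).

Let ω = 1/(10m), and let B exceed the magnitude of every given integer by at least one. Consider the polynomials

$$x_i-\min A_i+\omega,\qquad \max A_i+\omega-x_i,\qquad \tfrac12\pm\sum_ix_i,$$

and, for all consecutive elements a < a′ of each $A_i$,

$$(x_i-a-\omega)(x_i-a'+\omega).$$

A solution makes all of them at least ω/2.

Conversely, suppose that all of them are at least −ω/4. If $a+2\omega<x_i<a'-2\omega$, the last product is at most $-\omega(1-3\omega)<-\omega/4$. So each $x_i$ is within 2ω of some $a_i\in A_i$. Then $|\sum_i a_i|\le1/2+\omega/4+1/5<1$, and the $a_i$ form a solution.

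Let t > 0 be a small rational, and use one source $X_i=tx_i$ for each i. Test the linear polynomials by (6), with offsets of magnitude at most Bt. Test all the quadratic polynomials of $x_i$ in a single test, by (8). For $(x_i-\alpha)(x_i-\beta)$, we take

$$s=-(\alpha+\beta)t,\qquad e=-\alpha\beta t^2/4.$$

The tests involving only one variable have bounded depth. The number k of sites is polynomial in m.

In a weak Voronoi partition, the two linear tests of $X_i$ give $|X_i|\le Bt+O(|X_i|^3+Bt|X_i|)$. For small t this implies $|X_i|\le2Bt$.

In this range, divide each ideal test value by t if it is linear, and by $t^2$ if it is quadratic. By (6), (7) and (8), the result differs from its polynomial by at most $2^{\mathrm{poly}(m)}B^3t$. We choose t, with polynomially many bits, so that this error is at most ω/4, all vectors (e, s) are short, and all ideal values are at most $\rho_1$ in magnitude.

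By Lemmas 2.3 and 2.4, a solvable instance gives a strict Voronoi partition, and a weak Voronoi partition gives a solution. □

### 2.5 Higher dimensions

Merely embedding the plane in $\mathbb R^d$ does not work. The distance of a generator from the plane acts as an additive weight, and recognition becomes a linear program. We therefore confine the additional coordinates as well.

**Theorem 2.4** *Theorems 2.1, 2.2 and 2.3 hold in every fixed dimension d ≥ 2.*

**Proof.** Let d ≥ 3, and put the planar sites in the first two coordinates. Let $h=|z_2-z_0|=1/25$. To each anchor add the sites $w_l=z_0+h\mathbf e_l$ for l = 3, …, d, where $\mathbf e_l$ is the l-th unit vector.

Declare $w_l$ linked to $z_0$ and to $z_2$. These pairs are the only nearest sites at the points $z_0+h\mathbf e_l/2$ and $z_2+h\mathbf e_l$, respectively. So every linked pair, old or new, shares a facet of the Voronoi diagram of the sites.

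In Lemma 2.3, use d affinely independent points of each such facet in place of v and v′. Then (5) holds as before. The triangle $z_0z_2w_l$ bounds the component of $\delta_0$ along $(z_2-z_0)-h\mathbf e_l$. These vectors and the two planar normals span $\mathbb R^d$. Hence all displacements are again O(τ).

Replace each planar port p by the points $p\pm(h/4)\mathbf e_l$, l = 3, …, d, all in the cluster of p. They are strictly nearer to the two sites of the port than to any $w_l$. A strict planar solution with small displacements therefore extends to $\mathbb R^d$, by placing the new generators at their sites.

Conversely, take generators in $\mathbb R^d$, and let p be a planar port in $S_i$ between $z_i$ and $z_j$. The affine function $|x-q_i|^2-|x-q_j|^2$ is nonpositive on the convex hull of the points replacing p.

For small η, this hull contains the point whose first two coordinates are p and whose other coordinates are those of $(q_i+q_j)/2$. At that point the additional coordinates cancel. So the projections of the generators to the plane satisfy all port inequalities and have displacements at most η. This is all that Lemmas 2.4(a) and 2.6(a) require. □

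## 3 Concluding Remarks

We have shown that, in every fixed dimension d ≥ 2, generators with polynomially many bits do not produce all Voronoi partitions. Moreover, even one candidate clustering cannot be checked in polynomial time unless $\mathrm P=\exists\mathbb R$, or in fixed-parameter time unless FPT = W[1]. Both difficulties disappear for the larger class of power-diagram partitions.

These results limit what can be done with the full class of Voronoi partitions. They are not lower bounds for finding an optimum clustering, whose generators can be taken to be its centroids. Our instances also have points very close to the bisectors, so the results say nothing about recognition when a large margin is promised. The best exponent of n for recognition with fixed k remains open.

## References

[1] A. Abboud, K. Lewi and R. Williams, Losing weight by gaining edges, *Proceedings of the 22nd European Symposium on Algorithms*, 2014.

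[2] M. Abrahamsen, A. Adamaszek and T. Miltzow, The art gallery problem is ∃ℝ-complete, *Journal of the ACM*, 69 (2022).

[3] M. Abrahamsen, T. Miltzow and N. Seiferth, Framework for ∃ℝ-completeness of two-dimensional packing problems, *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science*, 2020.

[4] K. A. Adiprasito, A. Padrol and L. Theran, Universality theorems for inscribed polytopes and Delaunay triangulations, *Discrete & Computational Geometry*, 54 (2015).

[5] P. F. Ash and E. D. Bolker, Recognizing Dirichlet tessellations, *Geometriae Dedicata*, 19 (1985).

[6] S. Basu, R. Pollack and M.-F. Roy, On the combinatorial and algebraic complexity of quantifier elimination, *Journal of the ACM*, 43 (1996).

[7] É. Bonnet, S. Cabello, B. Mohar and H. Pérez-Rosés, The inverse Voronoi problem in graphs I: Hardness, *Algorithmica*, 82 (2020).

[8] S. Borgwardt, On soft power diagrams, *Journal of Mathematical Modelling and Algorithms in Operations Research*, 14 (2015).

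[9] R. Connelly and W. Whiteley, Second-order rigidity and prestress stability for tensegrity frameworks, *SIAM Journal on Discrete Mathematics*, 9 (1996).

[10] J. E. Goodman, R. Pollack and B. Sturmfels, Coordinate representation of order types requires exponential storage, *Proceedings of the 21st ACM Symposium on Theory of Computing*, 1989.

[11] D. Hartvigsen, Recognizing Voronoi diagrams with linear programming, *ORSA Journal on Computing*, 4 (1992).

[12] S. Hasegawa, H. Imai, M. Inaba, N. Katoh and J. Nakano, Efficient algorithms for variance-based k-clustering, *IPSJ SIG Notes*, Algorithms 33-12, 1993.

[13] M. Inaba, N. Katoh and H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering, *Proceedings of the 10th ACM Symposium on Computational Geometry*, 1994.

[14] G. Jeronimo, D. Perrucci and E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, *SIAM Journal on Optimization*, 23 (2013).

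[15] C. Knauer, S. König and D. Werner, Fixed-parameter complexity and approximability of norm maximization, *Discrete & Computational Geometry*, 53 (2015).

[16] T. Miltzow and R. F. Schmiermann, On classifying continuous constraint satisfaction problems, *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, 2021.
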